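# Performance Limits of Constrained Least-Squares Estimation with Shift-Structured Input

Claude

*Autonomous unpublished manuscript*

*Abstract*—We ask which linear equality constraints make a constrained least-squares (CLS) adaptive filter least sensitive to their being wrong. For independent input vectors, the analysis of Arablouei and Doğançay predicts that the misfit between the system and the constraints acts like extra noise, whatever the constraints are. We show that, for a tapped delay line, the choice of constraints matters greatly. The misfit adds no steady-state excess error of first order in $1-\lambda$, where $\lambda$ is the forgetting factor, exactly for the two linear-phase constraints. For every filter length $L$ and number of constraints $K$, we find the least possible first-order error, up to constant factors, against both the worst and the average misfit. When $K$ is far from $0$, $L/2$, and $L$, the least average error follows a logarithmic law with sharp constant $\pi^{-2}\ln 2$. The constant does not depend on the input spectrum and is attained by constraints built from symmetric Slepian sequences.

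## I. INTRODUCTION

LINEAR equality constraints are used to build prior knowledge, such as linear phase, into an adaptive filter. The system being identified seldom satisfies them exactly. The filter then fluctuates around the best feasible solution even when there is no noise.

Arablouei and Doğançay [1] analyzed these fluctuations for the constrained least-squares (CLS) algorithm. Let $e$ be the *misfit*, i.e., the difference between the system and the best feasible solution. For white input and noise variance $\eta$, their steady-state mean-square deviation [1, eq. (44)] reduces to

$$\tfrac12(1-\lambda)(L-K)(\eta+\|e\|^2). \tag{1}$$

Thus the misfit counts as noise, and all sets of $K$ constraints are equally sensitive to it. The derivation assumes temporally independent input vectors. However, the linear-phase application and the shift-structured implementations discussed in [1] use a tapped delay line, whose successive input vectors overlap.

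The variance caused by undermodeling has been studied in system identification [2], [3], where it is evaluated for a given model structure. Least-squares algorithms for linear-phase filters are also well established [4], and it is classical that symmetric Toeplitz matrices preserve symmetric and antisymmetric vectors [5]. We know of no work that minimizes the undermodeling variance over the constraints or gives a lower bound valid for all of them.

In this paper, we solve that minimization problem for delay-line input. We first derive the excess error without the independence assumption (*R1*), which is an exponentially weighted version of the known variance formula. We then show that linear phase is the only constraint immune to misfit at first order (*R2*), whereas (1) is essentially correct for a random constraint (*R3*). Our main results determine the best performance against the worst misfit (*R4*) and the average misfit (*R5*). For example, when $K/L$ tends to a limit in $(0,1)$ other than $1/2$, the best constraints replace the factor $L-K$ that multiplies the misfit in (1), on average over its direction, by

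$$(1+o(1))\,\frac{\ln 2}{\pi^2}\,\frac LK\,\ln L .$$

The logarithm comes from the eigenvalue transition of time-frequency limiting operators, discovered by Slepian [6] and by Landau and Widom [7]; see [8] for non-asymptotic bounds. Abreu and Speckbacher [9] recently proved that intervals are the optimal sets for concentrating a band-limited function. Those works start from a frequency set. Here the competitors are arbitrary subspaces, and the main task is to extract a frequency set from any subspace that performs well.

## II. Algorithm

Let $\mathbf x_n=[x_n,\dots,x_{n-L+1}]^\top$ and $y_n=\mathbf x_n^\top h+v_n$. The steady-state CLS estimate is

$$w=\arg\min_{u}\sum_{i\ge0}\lambda^i(y_{-i}-\mathbf x_{-i}^\top u)^2\quad\text{subject to}\quad C^\top u=f,$$

where $C\in\mathbb R^{L\times K}$ has full rank and $1\le K<L$. We write $d=L-K$, $\epsilon=1-\lambda$, and $R=E[\mathbf x_n\mathbf x_n^\top]$. As in [1], the optimal constrained solution is $g=h-e$, where

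$$e=R^{-1}C(C^\top R^{-1}C)^{-1}(C^\top h-f).$$

Choose bases $N\in\mathbb R^{L\times d}$ of $\ker C^\top$ and $M\in\mathbb R^{L\times K}$ of the range of $R^{-1}C$ with $N^\top RN=I$ and $M^\top RM=I$. Then $N^\top RM=0$ and $NN^\top+MM^\top=R^{-1}$. The possible misfits fill the range of $M$. With $z_n=N^\top\mathbf x_n$, the normal equations give

$$w-g=N\Phi_\lambda^{-1}\sum_{i\ge0}\lambda^iz_{-i}(\mathbf x_{-i}^\top e+v_{-i}),\qquad \Phi_\lambda=\sum_{i\ge0}\lambda^iz_{-i}z_{-i}^\top. \tag{2}$$

## III. Pre-analysis

In this section, we give the assumptions, the performance measures, and three auxiliary facts. The norm $\|\cdot\|$ is Euclidean or Frobenius, and $\langle\cdot\rangle$ is the mean over frequency.

### A. Assumptions

*A1*: The input is $x_n=\sum_{k\ge0}b_k\xi_{n-k}$. The $\xi_n$ are i.i.d. with zero mean, unit variance, a bounded density, and finite moments of all orders. Moreover, $b_0\ne0$, $\sum|b_k|<\infty$, $\sum kb_k^2<\infty$, and

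$$0<s_0\le S(\omega)=\Big|\sum_k b_ke^{\mathrm ik\omega}\Big|^2\le s_1 .$$

*A2*: The noise is white, has zero mean and variance $\eta$, and is independent of the input.

In particular, $s_0I\preceq R\preceq s_1I$. By white input, we mean $x_n=\xi_n$.

### B. Performance Measures

We study the excess error $J=E[(w-g)^\top R(w-g)]$, which equals the mean-square deviation for white input.

Index the taps by $\mathbb I=\{-\frac{L-1}2,\dots,\frac{L-1}2\}$. The vectors $\rho_j(\omega)=[\cos j\omega,\ \sin j\omega]^\top$, $j\in\mathbb I+\mathbb Z$, form an orthonormal basis of the $\mathbb R^2$-valued functions on $(0,\pi)$ under $\langle\cdot\rangle$. Let $F(\omega)$ be the $L\times2$ matrix with rows $\rho_j^\top$, $j\in\mathbb I$. Then $FF^\top=[\cos(i-j)\omega]$, $\langle SFF^\top\rangle=R$, and

$$F^\top F=\frac L2\operatorname{diag}(1+\delta,1-\delta),\qquad \delta=\frac{\sin L\omega}{L\sin\omega},\qquad\langle\delta^2\rangle=\frac1L. \tag{3}$$

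Define the *misfit gain* and its total by

$$\gamma(e)=2\langle S^2\|N^\top FF^\top e\|^2\rangle,\qquad \Gamma=2\langle S^2\|N^\top FF^\top M\|^2\rangle .$$

Over the misfits $e=Mu$ with $\|u\|=1$, the mean of $\gamma(e)$ is $\Gamma/K$. We call its maximum $\gamma_{\max}$, so that $\Gamma/K\le\gamma_{\max}\le\Gamma$. By *R1* below, (1) corresponds to $\gamma_{\max}=d$ and $\Gamma=dK$.

### C. Toeplitz Matrices

Let $a$ be a scalar or Hermitian $2\times2$ function on the circle, with Fourier coefficients $\hat a_k$ and norm $\|a\|_2^2=\langle\|a\|^2\rangle$. Take $\ell$ consecutive block columns of $[\hat a_{i-j}]_{i,j\in\mathbb Z}$. Let $T_\ell(a)$ be their diagonal block and $H_\ell(a)$ the remaining rows. Thus

$$\|T_\ell(a)\|^2+\|H_\ell(a)\|^2=\ell\|a\|_2^2 .$$

Let $\sigma_\ell a$ be the Fejér mean, with coefficients $(1-|k|/\ell)_+\hat a_k$, and define

$$V_\ell(a)=\|H_\ell(a)\|^2=\sum_k\min(|k|,\ell)\|\hat a_k\|^2,$$

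$$D_\ell(a)=\ell\|a-\sigma_\ell a\|_2^2=\sum_k\min(k^2/\ell,\ell)\|\hat a_k\|^2 .$$

Put $\phi(t)=\min(t,1-t)$. The following facts are variants of classical ones, and we prove the forms that we need.

*T1*: If $\Omega$ has normalized measure $\theta$, then $V_\ell(1_\Omega)\ge\pi^{-2}\ln(1+\ell\phi(\theta))-O(1)$. For an arc, equality holds up to $O(1)$, and $D_\ell(1_\Omega)=O(1)$.

*Proof*: For an arc, the coefficients have modulus $|\sin\pi k\theta|/(\pi|k|)$. Split the sum at $1/\phi(\theta)$ and at $\ell$. On the middle range, write $2\sin^2\pi k\theta=1-\cos2\pi k\theta$ and sum the cosines by parts. This proves the claims for arcs.

For any set, replacing $\min(|k|,\ell)$ by $\ell(1-e^{-|k|/\ell})$ decreases $V_\ell$, and by at most $D_\ell$. The new sum is $\ell\theta$ minus $\ell$ times the quadratic form of a Poisson kernel at $1_\Omega$. This kernel is symmetric and decreasing. By the Riesz rearrangement inequality on the circle [10], arcs maximize its quadratic form among sets of given measure. ∎

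*T2*: Along any sequence of pairs $(\ell,\Omega)$ with $D_\ell(1_\Omega)/V_\ell(1_\Omega)\to0$,

$$\operatorname{tr}\phi(T_\ell(1_\Omega))=(2\ln2+o(1))\,V_\ell(1_\Omega).$$

*Proof*: Write $D,V$ for these quantities and omit $\ell$. For real $a$, telescoping gives

$$W_n(a):=\operatorname{tr}[T(a^n)-T(a)^n]=\sum_{j=1}^{n-1}\operatorname{tr}[H(a^j)^*H(a)T(a)^{n-1-j}]. \tag{4}$$

If $a$ is a trigonometric polynomial of degree at most $\ell/n$, Kac's identity [11] states that

$$W_n(a)=\sum_{j=1}^{n-1}\frac1j\operatorname{tr}[H(a^{n-j})^*H(a^j)]. \tag{5}$$

Fix $n$ and take $a=\sigma_{\lceil\ell/n\rceil}1_\Omega$. Since $0\le a\le1$, we have $\ell\|a^j-1_\Omega\|_2^2=O(D)$ for $1\le j\le n$. Replace the symbols in (4) and (5) by $1_\Omega$, one factor at a time. All factors are contractions, and each replacement leaves another factor $H$ of Frobenius norm $O(\sqrt V)$. Each error is therefore $O(\sqrt{DV})$, and

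$$W_n(1_\Omega)/V\to\sum_{j<n}1/j .$$

Put mass $t(1-t)/V$ at each eigenvalue $t$ of $T(1_\Omega)$. The $(n-1)$th moment of this probability measure is $(W_{n+1}-W_n)/V\to1/n$, so the measure converges weakly to the uniform law on $[0,1]$. Integrating $\phi(t)/(t(1-t))=1/\max(t,1-t)$ gives $2\ln2$. ∎

*T3*: If the values of $q$ are $2\times2$ orthogonal projections and $\Omega=\{q\ne0\}$, then $\operatorname{tr}\phi(T_\ell(q))\ge\operatorname{tr}\phi(T_\ell(1_\Omega))$.

*Proof*: Let $\Pi$ project $L^2$ of the circle onto $\ell$ consecutive Fourier modes, and put $\mathcal K=1_\Omega\Pi1_\Omega$. The nonzero eigenvalues of $T_\ell(1_\Omega)$ and $T_\ell(q)$ are those of $\mathcal K$ and $q(\mathcal K\otimes I_2)q$, respectively. Apply Jensen's inequality for the concave function $\phi$ in an eigenbasis of the latter operator, as in Berezin's inequality [12]. This gives

$$\operatorname{tr}\phi(T_\ell(q))\ge\operatorname{tr}[q(\phi(\mathcal K)\otimes I_2)]=\sum_j\phi(t_j)\langle|u_j|^2\operatorname{tr}q\rangle,$$

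where $(t_j,u_j)$ are the normalized eigenpairs of $\mathcal K$ with $t_j\neq0$. Each $u_j$ is supported in $\Omega$, where $\operatorname{tr}q\ge1$. ∎

## IV. Performance with Given Constraints

In this section, $L$ and $C$ are fixed, and limits are taken as $\lambda\to1$.

### A. Steady-State Excess Error

*R1*: We have $J=J_v+J_e$, where the noise and misfit contributions are

$$J_v=\tfrac12\epsilon\eta d\,(1+o(1)),\qquad J_e=\tfrac12\epsilon\,\gamma(e)+o(\epsilon).$$

*Proof*: By (2) and *A2*,

$$J_v=\eta E\operatorname{tr}[\Phi_\lambda^{-2}\Phi_{\lambda^2}],\qquad J_e=E\|\Phi_\lambda^{-1}\zeta\|^2,\qquad \zeta=\sum_{i\ge0}\lambda^iz_{-i}\mathbf x_{-i}^\top e .$$

Here $E\zeta=0$, because $N^\top Re=0$.

We first bound the inverse; bounds of this kind are standard [13]. For a unit vector $u$, the coefficients of $\xi_n,\dots,\xi_{n-L+1}$ in $u^\top\mathbf x_n$ are a fixed invertible triangular transform of $u$. Given the earlier innovations, $u^\top\mathbf x_n$ therefore has a density bounded uniformly in $u$. Hence $G=\sum_{i=0}^{m-1}\mathbf x_{-iL}\mathbf x_{-iL}^\top$ satisfies

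$$\Pr(u^\top Gu\le t)\le(ct)^{m/2}.$$

The mean of $(u^\top Gu)^{-L/2}$ over the unit sphere is $(\det G)^{-1/2}$, and $\lambda_{\min}(G)\ge\det G/(\operatorname{tr}G)^{L-1}$. Thus any prescribed negative moment of $\lambda_{\min}(G)$ is finite for large $m$. Moreover,

$$\epsilon\Phi_\lambda\succeq\sum_{j\ge0}\epsilon\lambda^{(j+1)mL}N^\top G_jN,$$

where the $G_j$ are time shifts of $G$ and the weights sum to at least $\lambda^{mL}/(mL)$. By Jensen's inequality, every moment of $(\epsilon\Phi_\lambda)^{-1}$ is bounded for $\lambda\ge1/2$.

Whittle's inequality [14] bounds the $L^r$ norm of a centered quadratic form in the $\xi_n$ by a constant times the Frobenius norm of its matrix. The matrices defining the entries of $\Phi_\lambda$ and $\zeta$ are $\operatorname{diag}(\lambda^i)$ multiplied on both sides by bounded convolution operators. Consequently, $\epsilon\Phi_\lambda-I$ and $\epsilon\zeta$ are $O(\sqrt\epsilon)$ in every $L^r$. Hölder's inequality now gives

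$$(\epsilon\Phi_\lambda)^{-1}\to I\quad\text{in every }L^r. \tag{6}$$

This proves the formula for $J_v$ and shows that $J_e=\epsilon^2E\|\zeta\|^2+o(\epsilon)$.

Finally, $\epsilon E\|\zeta\|^2$ tends to half the sum of the autocovariances of $(u^\top\mathbf x_n)(e^\top\mathbf x_n)$, added over the columns $u$ of $N$. These autocovariances are absolutely summable. Let $\hat u,\hat e$ be the frequency responses of $u,e$, and let $\kappa_4$ be the fourth cumulant of $\xi_n$. By Bartlett's formula, the sum for one column is

$$\kappa_4(u^\top Re)^2+\big\langle S^2\big(|\hat u\hat e|^2+\operatorname{Re}(\hat u\,\overline{\hat e})^2\big)\big\rangle=2\langle S^2(u^\top FF^\top e)^2\rangle,$$

where $\operatorname{Re}(\cdot)^2$ denotes the real part of the square. ∎

### B. Linear-Phase Constraints

*R2*: We have $\Gamma=0$ if and only if $\ker C^\top$ is the space of all symmetric vectors or of all antisymmetric vectors. In these two cases, $J_e/\epsilon^2$ has a finite positive limit for every $e\ne0$.

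*Proof*: In these two cases, one of $N,M$ has symmetric columns and the other has antisymmetric columns, since $R$ commutes with reversal. The columns of $F$ are symmetric and antisymmetric, respectively. Hence $N^\top FF^\top M=0$.

Conversely, $\Gamma=0$ implies $N^\top Z_kM=0$ for $0\le k<L$, where $Z_k$ has ones on the diagonals $\pm k$ and zeros elsewhere. The case $k=0$ shows that $M$ spans the orthogonal complement of $\ker C^\top$. Therefore, $\ker C^\top$ is invariant under every $Z_k$.

The matrix $Z_1$ has simple eigenvalues. Its eigenvectors are sampled sines, alternately symmetric and antisymmetric, with nonzero end entries. So $\ker C^\top$ is spanned by some of them. For two such eigenvectors $u,u'$ of the same symmetry, $u^\top Z_{L-1}u'\ne0$. Hence $\ker C^\top$ contains all or none of each class, which proves the converse.

For the last claim, let $u$ be a column of $N$ and $B=(ue^\top+eu^\top)/2$. Every diagonal of $B$ sums to zero. Put $\Theta_{ij}=\sum_{k\ge0}B_{i-k,j-k}$ and $Q_n=\mathbf x_n^\top\Theta\mathbf x_n$. The last row and column of $\Theta$ vanish, so

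$$(u^\top\mathbf x_n)(e^\top\mathbf x_n)=Q_n-Q_{n-1}.$$

The corresponding entry of $\zeta$ is $Q_0-\epsilon\sum_{i\ge0}\lambda^iQ_{-i-1}$, which tends to $Q_0-EQ_0$ in every $L^r$. By (6),

$$J_e/\epsilon^2\to\sum_u\operatorname{Var}Q_0 . \tag{7}$$

The limit is positive because $\Theta\ne0$ and $\mathbf x_0$ has a density. ∎

### C. Typical Constraints

*R3*: For white input, $\Gamma\le dK+L/4$ for every $C$. If $\ker C^\top$ is uniformly distributed, the mean of $\Gamma$ is $dKL/(L+2)$.

*Proof*: Let $a=F^\top NN^\top F$, so that $\langle\operatorname{tr}a\rangle=d$. By (3),

$$\begin{aligned}\Gamma&=2\langle\operatorname{tr}(aF^\top F)-\operatorname{tr}a^2\rangle\\&\le\langle L\operatorname{tr}a-(\operatorname{tr}a)^2+L\delta(a_{11}-a_{22})-(a_{11}-a_{22})^2\rangle\\&\le Ld-d^2+L/4 .\end{aligned}$$

For a uniformly distributed orthonormal pair $u,u'$ and a symmetric matrix $Z$,

$$E(u^\top Zu')^2=\frac{\operatorname{tr}Z^2-(\operatorname{tr}Z)^2/L}{(L-1)(L+2)}.$$

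Taking $Z=FF^\top$ and using (3) gives the stated mean. ∎

## V. Performance with the Best Constraints

In this section, we minimize over all $C$ of rank $K$. All constants, including those implied by $\asymp$, depend only on the sequence $(b_k)$.

### A. Worst Misfit

Let $d^\circ=d$ if $d<\lfloor L/2\rfloor$, and $d^\circ=(d-\lceil L/2\rceil)_+$ otherwise.

*R4*: For all $L$ and $K$, we have $\min_C\gamma_{\max}\asymp d^\circ$. If $d^\circ>0$, then $\Gamma\ge cL$ for every $C$.

*Proof*: For the upper bound, note that

$$\gamma_{\max}\le2s_1\sup_\omega\|F^\top N\|_{\rm op}^2 .$$

If $\ker C^\top$ consists of the vectors supported on $d$ given taps, this is at most $2ds_1/s_0$. If $d\ge\lceil L/2\rceil$, take instead all symmetric vectors together with the antisymmetric vectors supported on the $2d^\circ$ outermost taps. Every misfit is then antisymmetric, so only the second summand contributes, and $\gamma_{\max}\le4d^\circ s_1/s_0$. The case $d=\lfloor L/2\rfloor$ follows from *R2*.

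For the lower bound, put $\alpha=F^\top NN^\top F$ and $\beta=F^\top MM^\top F$, with eigenvalues $\alpha_1\ge\alpha_2$ and $\beta_1\ge\beta_2$. On $\mathcal I=[\frac\pi{4L},\pi-\frac\pi{4L}]$, we have $|\delta|\le\cos(\pi/8)$. Thus $\alpha+\beta=F^\top R^{-1}F\succeq2\kappa LI$ there, for a constant $\kappa>0$, and hence $\alpha_1+\beta_2\ge2\kappa L$. Since $\mathcal I$ is connected, one of the following three cases occurs. In the first two, we use that a trigonometric polynomial of degree below $2L$ has the same mean over the circle as over any $2L$ equispaced points.

(a) At some frequency, both $\alpha_1$ and $\beta_2$ are at least $\kappa L$. There, $\|N^\top FF^\top M\|_{\rm op}^2\ge\alpha_1\beta_2\ge\kappa^2L^2$. Applying the quadrature rule to a maximizing misfit gives $\gamma_{\max}\ge cL$.

(b) We have $\alpha_1\ge\kappa L$ throughout $\mathcal I$. Let $\omega_k=(2k-1)\pi/L$. Require $F(\omega_k)^\top e$ to be parallel to a leading eigenvector of $\alpha(\omega_k)$ for $1\le k\le\lfloor L/2\rfloor$. If $L$ is odd, also require $F(\pi)^\top e=0$. These are at most $\lceil L/2\rceil$ linear conditions. Under them, the discrete Parseval identity gives

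$$\sum_{k\le\lfloor L/2\rfloor}\|N^\top FF^\top e\|^2(\omega_k)\ge\kappa L\cdot\frac L2\|e\|^2 .$$

Hence $\gamma(e)\ge cL\,e^\top Re$ on a space of misfits of dimension at least $K-\lceil L/2\rceil$. In particular, $\Gamma\ge cL(K-\lceil L/2\rceil)$.

(c) We have $\beta_2\ge\kappa L$ throughout $\mathcal I$. The complement of $\mathcal I$ has relative measure $1/(2L)$, and $\|F\|_{\rm op}^2\le L$. So $\mathcal I$ carries at least half of $\langle\|F^\top N\|^2\rangle=\|N\|^2\ge d/s_1$. It follows that $\Gamma\ge cLd$.

If $K>\lceil L/2\rceil$, each case gives $\Gamma\ge cL$ and $\gamma_{\max}\ge cd$. If $d>\lceil L/2\rceil$, interchange $N$ and $M$ in the argument. The three cases then give $\gamma_{\max}\ge cL$, $\Gamma\ge cLd^\circ$, and $\Gamma\ge cLK$, respectively. Each implies both claims. ∎

### B. Average Misfit

Define

$$\Delta=\min\{d,\ K,\ \lfloor L/2\rfloor-\min(d,K)\}.$$

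This is the distance from $K$ to the set $\{0,\lfloor L/2\rfloor,\lceil L/2\rceil,L\}$.

*R5*: For all $L$ and $K$, we have $\min_C\Gamma\asymp L\ln(1+\Delta)$. As $\Delta\to\infty$, uniformly in $L$ and $K$,

$$\min_C\Gamma=\Big(\frac{\ln2}{\pi^2}+o(1)\Big)L\ln\Delta . \tag{8}$$

For $\Delta=0$, this is *R2*. For bounded positive $\Delta$, the lower bound is in *R4*. We prove the rest in the next three subsections.

### C. Removing the Input Spectrum

Let $U(\omega)$ be $F(\omega)$ with its two orthogonal columns normalized. By (3),

$$\langle\|F-\sqrt{L/2}\,U\|^2\rangle\le1. \tag{9}$$

For an orthogonal projection $P$ on $\mathbb R^L$, define $p=U^\top PU$, so that $0\preceq p\preceq I$, and put

$$\mathcal A(P)=\tfrac L2\langle\operatorname{tr}(p-p^2)\rangle=\tfrac L2\langle\|PUU^\top(I-P)\|^2\rangle=\tfrac L2\langle\|Up-PU\|^2\rangle .$$

Let $Y=[b_{i-j}]_{i\in\mathbb I+\mathbb Z,\,j\in\mathbb I}\,R^{-1/2}$. Its columns are orthonormal. Its rows outside $\mathbb I$ have total squared norm at most $c_0=\sum kb_k^2/s_0$. Let $O$ be an orthogonal polar factor of its central block. The singular values $t$ of that block satisfy $(1-t)^2\le1-t^2$. Hence $\|Y-O\|^2\le2c_0$ when $O$ is padded with zero rows.

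Set $\widetilde F=OY^\top[\rho_i^\top]_{i\in\mathbb I+\mathbb Z}$. Then

$$\langle\|\widetilde F-F\|^2\rangle\le2c_0,\qquad\widetilde F\widetilde F^\top=S\,OR^{-1/2}FF^\top R^{-1/2}O^\top .$$

In particular, $\|\widetilde F\|_{\rm op}^2\le Ls_1/s_0$. Together with (9), this gives

$$\langle\|\widetilde F\widetilde F^\top-\tfrac L2UU^\top\|^2\rangle=O(L).$$

As $C$ varies, $P=OR^{1/2}NN^\top R^{1/2}O^\top$ runs through all orthogonal projections of rank $d$. Since $\Gamma=2\langle\|P\widetilde F\widetilde F^\top(I-P)\|^2\rangle$, we obtain

$$\sqrt{\Gamma/L}=\sqrt{\mathcal A(P)}+O(1). \tag{10}$$

It remains to minimize $\mathcal A$. As $\mathcal A(P)=\mathcal A(I-P)$, we may assume $d\le\lfloor L/2\rfloor$.

### D. Slepian Constraints

Let $\Omega=[-\pi\theta,\pi\theta]$, and let $T_+$ be the restriction of the prolate matrix $T=T_L(1_\Omega)$ to symmetric vectors. As $\theta$ goes from $0$ to $1$, $T_+$ moves continuously from $0$ to $I$. Choose $\theta$ so that its $d$th largest eigenvalue is $1/2$. Let $P$ project onto its $d$ leading eigenvectors, which are symmetric Slepian sequences.

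Denote the first columns of $F$ and $U$ by $F_1$ and $U_1$. Then $p=\operatorname{diag}(\|PU_1\|^2,0)$, and

$$\operatorname{tr}(p-p^2)\le\|(P-1_\Omega I)U_1\|^2,$$

$$\langle\|(P-1_\Omega I)F_1\|^2\rangle=\operatorname{tr}[P(I-T_+)+(I-P)T_+]=\operatorname{tr}\phi(T_+).$$

By (9),

$$\sqrt{\mathcal A(P)}\le\sqrt{\operatorname{tr}\phi(T_+)}+1. \tag{11}$$

The eigenvalues of $T$ are simple, and the ordered eigenvectors are alternately symmetric and antisymmetric [6]. Since $t$ and $\phi(t)$ have bounded variation on $[0,1]$,

$$\operatorname{tr}T_+=\tfrac12\theta L+O(1),\qquad\operatorname{tr}\phi(T_+)=\tfrac12\operatorname{tr}\phi(T)+O(1).$$

Also, $|d-\operatorname{tr}T_+|\le\operatorname{tr}\phi(T_+)$ and $\operatorname{tr}\phi(T)\le2V_L(1_\Omega)$. Thus *T1* gives $|2d-\theta L|=O(\ln(2+L\phi(\theta)))$, and hence

$$L\phi(\theta)=2\Delta+O(\ln(2+\Delta)).$$

For $\Delta\ge1$, (11) and *T1* now give $\mathcal A(P)=O(\ln(1+\Delta))$. As $\Delta\to\infty$, *T2* improves this to $\mathcal A(P)\le(\pi^{-2}\ln2+o(1))\ln\Delta$. By (10), both upper bounds in *R5* follow.

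### E. Lower Bound for Arbitrary Constraints

Consider any sequence of projections $P$ with $\Lambda=\ln\Delta\to\infty$. We may assume $\mathcal A=\mathcal A(P)\le\Lambda$, since otherwise there is nothing to prove.

For $\|X\|_{\rm op}\le1/2$, define

$$\Psi(X)=\sum_j\psi(s_j(X)),\qquad\psi(s)=\tfrac12\big(1-\sqrt{1-4s^2}\big),$$

where the $s_j(X)$ are the singular values. We have $\psi^2+s^2=\psi$ and $\psi(\sqrt{t-t^2})=\phi(t)$. The series of $\psi$ in $s^2$ has nonnegative coefficients, so $\Psi$ is convex and unitarily invariant. Furthermore,

$$\|X\|^2=O(\Lambda),\quad\|X-X'\|^2=o(\Lambda)\quad\Longrightarrow\quad\Psi(X)-\Psi(X')=o(\Lambda). \tag{12}$$

To verify (12), approximate $\psi(s)/s^2$ uniformly by a polynomial and use Mirsky's inequality $\sum_j(s_j(X)-s_j(X'))^2\le\|X-X'\|^2$ [15].

*1) From the projection to an off-diagonal block:* The matrix $\mathcal M=[\langle\rho_i^\top p\rho_j\rangle]$ represents multiplication by $p$, so $0\preceq\mathcal M\preceq I$. Split its columns $j\in\mathbb I$ into the central block $T$ and the remaining rows $H=H(p)$. By Parseval's identity and (9),

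$$\|T-P\|^2+\|H\|^2=\langle\|Fp-PF\|^2\rangle\le(\sqrt{\mathcal A}+2)^2 .$$

Since $\mathcal M^2\preceq\mathcal M$, we have $H^\top H\preceq T-T^2$. The Hoffman–Wielandt inequality and eigenvalue monotonicity [15] give

$$\|T-P\|^2\ge\operatorname{tr}\phi(T)^2\ge\sum_j\psi(s_j(H))^2 .$$

Consequently,

$$\|H\|^2\le\Psi(H)\le(\sqrt{\mathcal A}+2)^2. \tag{13}$$

*2) Regularity of the symbol:* Put $\tau=(p_{11}+p_{22})/2$ and $\chi=(p_{11}-p_{22})/2+\mathrm ip_{12}$. Extend them to the circle by $\tau(-\omega)=\tau(\omega)$ and $\chi(-\omega)=\overline{\chi(\omega)}$, and define

$$a=\begin{bmatrix}\tau&\chi\\\bar\chi&\tau\end{bmatrix}.$$

This matrix has the same eigenvalues as $p(|\omega|)$, and $\mathcal M_{ij}=\hat\tau_{i-j}+\hat\chi_{i+j}$. For $i,j>0$, the block of $\mathcal M$ with rows $(i,-i)$ and columns $(j,-j)$ is therefore

$$\hat a_{i-j}+\hat a_{i+j}\begin{bmatrix}0&1\\1&0\end{bmatrix}. \tag{14}$$

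Apply the same construction to $p'=\frac2LF^\top PF$. The resulting symbol $a'$ is a trigonometric polynomial of degree below $L$. By (3), $L\|a-a'\|_2^2=O(1)$, so $\|H(p')\|^2=O(\Lambda)$ by (13).

For $1\le k<L$, there are $\lceil k/2\rceil$ pairs with $j\in\mathbb I$, $i-j=k$, and $i+j\ge L$. Each has $j>0$ and $i\notin\mathbb I$, and its block (14) for $p'$ equals $\hat a'_k$. Hence $V_L(a')\le4\|H(p')\|^2$, and

$$V_L(a)=O(\Lambda). \tag{15}$$

*3) Choice of a scale:* Summing over the powers of two $m\le L$ gives $\sum_mD_m(a)\le4V_L(a)$. With $n=\lceil\sqrt\Lambda\rceil$, some power of two $m\in[4^{-n}L,2^{-n}L]$ therefore satisfies $D_m(a)=O(\sqrt\Lambda)$.

Let $q$ be the spectral projection of $a$ for the eigenvalues above $1/2$. Then $\|a-q\|_2^2\le2\mathcal A/L$. It follows that

$$m\|\sigma_ma-q\|_2^2=o(\Lambda),\qquad D_m(q)=o(\Lambda). \tag{16}$$

*4) Passing to a projection-valued symbol:* Multiply each entry $H_{ij}$ by $(1-(|i|-|j|)/m)_+$, and call the result $H'$. It is the average of the matrices $[e^{\mathrm it|i|}H_{ij}e^{-\mathrm it|j|}]$ against the Fejér kernel. By convexity, $\Psi(H')\le\Psi(H)$.

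Write $|i|=\frac{L-1}2+r$ and $|j|=\frac{L+1}2-s$. Nonzero entries of $H'$ have $r+s-1<m$, and thus $j\ne0$ and $|i|+|j|\ge m$. After reordering, (14) gives $H'=X+X'$, where

$$X=\big[\widehat{(\sigma_ma)}_{r+s-1}\big]_{r,s\ge1},\qquad\|X'\|^2\le m\sum_{k\ge m}\|\hat a_k\|^2\le D_m(a).$$

Apart from zero rows and columns, $H_{2m}(\sigma_ma)$ is the direct sum of $X$ and $X^*$. Its norm is at most $1/2$, because $0\preceq\sigma_ma\preceq I$. By (16), its squared distance from $H_{2m}(q)$ is $o(\Lambda)$. Since $q^2=q$, we also have $H_{2m}(q)^*H_{2m}(q)=T_{2m}(q)-T_{2m}(q)^2$.

Put $\Omega=\{q\ne0\}$. Using (12) twice and then *T3*, we obtain

$$\Psi(H)\ge\tfrac12\operatorname{tr}\phi(T_{2m}(q))-o(\Lambda)\ge\tfrac12\operatorname{tr}\phi(T_{2m}(1_\Omega))-o(\Lambda). \tag{17}$$

*5) The size of the frequency set:* By (3),

$$d=\langle\operatorname{tr}F^\top PF\rangle=\tfrac L2\langle\operatorname{tr}p\rangle+\sum_{j\in\mathbb I}\hat\chi_{2j}.$$

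Inserting the weights $1-|2j|/L$ into the last sum turns it into $\frac12[\sigma_L\chi(0)\pm\sigma_L\chi(\pi)]$, which is bounded. By Cauchy–Schwarz and (15), these weights change the sum by $O(\sqrt\Lambda)$. Also, $|\operatorname{tr}a-\operatorname{tr}q|\le2\operatorname{tr}(a-a^2)$. Thus

$$\langle\operatorname{tr}q\rangle=(2d+O(\Lambda))/L .$$

The normalized measure $\theta$ of $\Omega$ lies between $\frac12\langle\operatorname{tr}q\rangle$ and $\langle\operatorname{tr}q\rangle$. As $d\ge\Delta$ and $L-2d\ge2\Delta$, we get $\phi(\theta)\ge\Delta/(2L)$ for large $\Delta$. By *T1* and the choice of $m$,

$$V_{2m}(1_\Omega)\ge\pi^{-2}\Lambda-O(\sqrt\Lambda). \tag{18}$$

For any symbol $u$, Parseval's identity gives

$$D_m(u)\asymp m^2\int_0^{1/m}\|u(\cdot+t)-u\|_2^2\,dt .$$

Since $|1_\Omega(\omega)-1_\Omega(\omega')|\le\|q(\omega)-q(\omega')\|$, (16) implies $D_{2m}(1_\Omega)\le2D_m(1_\Omega)=o(\Lambda)$. Hence *T2* applies. Combining it with (13), (17), and (18) yields

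$$(\sqrt{\mathcal A}+2)^2\ge(\pi^{-2}\ln2-o(1))\Lambda .$$

By (10), this is the lower bound in (8), and *R5* is proved. ∎

## VI. Examples

The following examples use white input and are evaluated analytically.

Forcing $K$ taps to zero gives $\Gamma=dK$, exactly as (1) predicts. By *R3*, a random constraint gives almost the same value, and no constraint is substantially worse when $d$ and $K$ are large.

Next, take $L=3$, $\eta=0$, the antisymmetry constraint, and $h=[0,1,0]^\top$. Then $e=h$ and $Q_n=x_nx_{n-1}/\sqrt2$, so (7) gives $J\sim\epsilon^2/2$. Formula (1) gives $\epsilon/2$. At $\lambda=0.99$, these leading terms differ by 20 dB.

Finally, take $K=L/4$ and let the columns of $C$ be the $K$ symmetric Slepian sequences of Section V-D. The average misfit gain is asymptotic to $4\pi^{-2}\ln2\cdot\ln L\approx0.28\ln L$, compared with $3L/4$ in (1). By *R5*, no other constraint has a smaller leading term. By *R4*, every constraint of this size still has some misfit direction with gain of order $L$.

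## VII. Conclusion

We have determined how far the choice of constraints can protect a delay-line CLS filter against misfit. Linear phase is the only choice that removes the first-order error. For every other number of constraints, we found the optimal order of the worst-case and average gains, and the sharp constant of the logarithmic law for the average. These results concern the fluctuations around the optimal constrained solution, with the limit $\lambda\to1$ taken at fixed $L$. They do not cover the regime in which the filter length is comparable to the memory $1/(1-\lambda)$.
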